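# Sharp Pointwise Regularity of Controllers Satisfying Strictly Compatible Second-Order Cone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order cone constraints (SOCCs) encode safety and stability under model uncertainty. The minimum-norm controller for $p$ strictly compatible SOCCs with $\mathcal C^2$ coefficients has been reported to be point-Lipschitz. This is false in general, and we determine what holds under these hypotheses. Along any ray in the state space, the controller changes either by $O(t)$ or at the exact order $t^{N/(2N-M)}$, for integers $1\le M<N\le 2^p$. Each of these orders occurs with $p+2$ inputs. With $m$ inputs, the controller is point-Hölder of order $2^\ell/(2^{\ell+1}-1)$, where $\ell=\min\{p,m-1\}$, and this order is optimal. We also give a necessary and sufficient condition for the controller to be point-Lipschitz under all perturbations of its coefficients. The analysis covers stationary points of nonlinear second-order cone programs under Robinson's constraint qualification and a second-order sufficient condition at every multiplier.

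## 1 Introduction

Safety-critical systems often compute their input by solving an optimization problem at the current state. When the model is uncertain, the conditions for stability and safety become second-order cone constraints (SOCCs). The regularity of the resulting feedback determines how it amplifies measurement errors and bears on whether the closed loop has unique solutions. Strict feasibility is the natural standing assumption, because it can be certified from bounds on the model error. This paper determines how much pointwise regularity it provides.

*Literature Review:* Control Lyapunov functions (CLFs) and control barrier functions (CBFs) lead to quadratic programs when the model is known [Ames et al., 2017]. They lead to SOCCs under worst-case error bounds [Long et al., 2022] or Gaussian process (GP) models [Castañeda et al., 2021]. Castañeda et al. [2022] study Lipschitz continuity when the stability constraint is relaxed and the predictive standard deviations are smooth. Our starting point is the work of Mestres and Cortés [2023], whose Proposition 5.4 states that the minimum-norm controller for strictly compatible SOCCs with $\mathcal C^2$ coefficients is point-Lipschitz. For smooth inequality constraints this property goes back to Robinson [1982]; see also [Mestres et al., 2023].

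Cones behave differently. Bonnans and Shapiro [2000, Example 4.54] give a strictly feasible, strongly convex program with a $2\times2$ matrix inequality whose solution is not Lipschitz stable. Such an inequality is a SOCC, so their example already contradicts the statement above. Their general theory gives stability of order $1/2$, and directional Lipschitz stability when a linearized problem has a solution. Bonnans and Ramírez [2005] characterize strong regularity of second-order cone programs, and Ding et al. [2017] characterize robust isolated calmness of the primal-dual solution. Both properties force the multiplier to be unique. To our knowledge, the orders that occur between $1/2$ and $1$ have not been determined.

We borrow three tools. Error bounds by facial reduction are due to Sturm [2000]; see also [Lourenço, 2021]. The link between Puiseux exponents in semidefinite constraints and stochastic games appears in [Allamigeon et al., 2018]. Mediated sets [Reznick, 1989] give economical SOCC representations of geometric means [Morenko et al., 2013; Wang, 2024].

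*Statement of Contributions:* We consider strictly compatible SOCCs with $\mathcal C^2$ coefficients. Our first contribution is the complete list of non-Lipschitz orders that the minimum-norm controller can have along a ray, for a given number of constraints. The list is finite and does not depend on the dimensions of the cones. For one stability and one safety constraint it is
$$4/7,\quad 3/5,\quad 2/3,\quad 3/4,\quad 4/5 .$$
Our second contribution is the optimal point-Hölder order for every number of constraints and inputs. Our third contribution is a test that decides whether the controller is point-Lipschitz under all perturbations of the coefficients. When the test fails, some affine perturbation has order at most $2/3$. We also show that the conclusion of Mestres and Cortés does hold for worst-case SOCCs and for GP models with positive predictive variance. The general results are proved for nonlinear, possibly nonconvex programs, under the conic version of the hypotheses of Robinson [1982].

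## 2 Preliminaries

This section fixes the notation and introduces the programs that we study.

### 2.1 Notation

Norms are Euclidean, and $\operatorname{ri}$ denotes the relative interior. The Lorentz cone $\mathcal L_q=\{(\tau,y)\in\mathbb R\times\mathbb R^q:\|y\|\le\tau\}$ is self-dual. Its faces are the origin, its boundary rays and the cone itself. The letter $C$ denotes a positive constant that may change between occurrences. We write $a(t)\asymp b(t)$ if $b(t)/C\le a(t)\le Cb(t)$ for all small $t>0$.

A map $F$ is *point-Hölder of order* $\theta$ at $x_0$ if $\|F(x)-F(x_0)\|\le C\|x-x_0\|^\theta$ for $x$ near $x_0$. It is *point-Lipschitz* at $x_0$ if this holds with $\theta=1$.

We use three standard facts from real algebraic geometry [Bochnak et al., 1998]. Sets defined by quantifying over semialgebraic sets are semialgebraic. A semialgebraic set-valued map with nonempty values has a semialgebraic selection. Finally, a bounded semialgebraic function of $t\in(0,1)$ is given, for small $t$, by a convergent Puiseux series $\sum_e t^e v_e$, with $e\in\frac1D\mathbb Z_{\ge0}$ for some positive integer $D$. Its *order* is the least $e$ with $v_e\neq0$, and that $v_e$ is its *leading coefficient*.

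### 2.2 Safe Stabilization with SOCCs

Consider the system $\dot x=f(x)+g(x)u$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Given a CLF $V$ and a CBF $h$, one seeks inputs with $\dot V\le-W(x)$ and $\dot h\ge-\alpha(h(x))$, where $W$ is positive definite and $\alpha$ is of class $\mathcal K_\infty$. Under model uncertainty, each requirement is replaced by a SOCC [Mestres and Cortés, 2023, Section 2.3]. The minimum-norm controller for $p$ such constraints is
$$
u^*(x)=\arg\min_{u\in\mathbb R^m}\tfrac12\|u\|^2\quad\text{s.t.}\quad \|Q_i(x)u+r_i(x)\|\le b_i(x)u+c_i(x),\quad i=1,\dots,p. \tag{1}
$$
The matrices $Q_i$ may have any number of rows. For a GP model, the left-hand side of the constraint is a multiple of the predictive standard deviation. For worst-case error bounds, the constraints have the special form
$$
a_i(x)\|u\|\le b_i(x)u+c_i(x),\qquad a_i(x)\ge0. \tag{2}
$$

**Definition 2.1** *(Strict compatibility and singular constraints):* The SOCCs in (1) are *strictly compatible* at $x_0$ if some input satisfies all of them strictly there. A SOCC is *singular* at $x_0$ if both of its sides vanish at $(x_0,u^*(x_0))$.

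### 2.3 Parametric Second-Order Cone Programs

Near a feasible pair $(x_0,u_0)$, a smooth program with second-order cone constraints can be simplified as follows. Discard the inactive constraints. If a constraint is active away from the vertex of its cone, write it as a smooth scalar inequality by subtracting the norm from the other side. Keep the remaining constraints in conic form. The result is
$$
\min_{u\in\mathbb R^m} J(x,u)\quad\text{s.t.}\quad G(x,u)\in K:=\mathbb R_{\ge0}^{k_0}\times\mathcal L_{q_1}\times\dots\times\mathcal L_{q_k},\qquad G(x_0,u_0)=0. \tag{3}
$$
A feasible $u$ is *stationary* at $x$ if there is a multiplier $\lambda\in K$ with
$$\nabla_uJ(x,u)=D_uG(x,u)^T\lambda,\qquad\langle\lambda,G(x,u)\rangle=0 .$$
Set
$$
A=D_uG(x_0,u_0),\qquad w=\nabla_uJ(x_0,u_0),\qquad\Lambda=\{\lambda\in K:A^T\lambda=w\},
$$
and let $H(\lambda)$ be the Hessian in $u$ of $J-\langle\lambda,G\rangle$ at $(x_0,u_0)$. We use the following assumptions.

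- **(A1)** Near $(x_0,u_0)$, the maps $J$ and $G$ are $\mathcal C^2$ in $u$. The maps $G$, $D_uG$ and $\nabla_uJ$ are point-Lipschitz in $x$ at $x_0$, uniformly in $u$.
- **(A2)** There is $\hat z\in\mathbb R^m$ with $A\hat z\in\operatorname{int}K$.
- **(A3)** The set $\Lambda$ is nonempty, and $z^TH(\lambda)z>0$ for all $\lambda\in\Lambda$ and all $z\ne0$ with $Az\in K$ and $w^Tz=0$.

Assumption (A2) is Robinson's constraint qualification, so local minimizers near $(x_0,u_0)$ are stationary. Assumption (A3) makes $u_0$ a strict local minimizer at $x_0$ [Bonnans and Shapiro, 2000, Chapter 3]. For each small $s>0$, the input $u_0+s\hat z$ is strictly feasible for all $x$ close enough to $x_0$. Minimizers over a small closed ball around $u_0$ therefore tend to $u_0$ as $x\to x_0$. In particular, stationary points near $u_0$ exist for all $x$ near $x_0$.

**Lemma 2.2** *(Reduction of the minimum-norm program):* Let the SOCCs in (1) be strictly compatible at $x_0$, with coefficients that are point-Lipschitz there, and let $u_0=u^*(x_0)$. Then the form (3) of (1) satisfies (A1)–(A3), with $w=u_0$ and with $k$ equal to the number of singular constraints. Moreover, $u^*(x)\to u_0$ as $x\to x_0$, and $u^*(x)$ is stationary for $x$ near $x_0$.

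**Proof.** Near the reference values, $G$ is a smooth function of $u$ and of the coefficients. This gives (A1). Let $\hat u$ be strictly feasible at $x_0$. The scalar components of $G(x_0,\cdot)$ are concave and its conic components are affine. Hence $\hat z=\hat u-u_0$ satisfies (A2), so $\Lambda\ne\emptyset$. For the same reason $H(\lambda)\succeq I$ for $\lambda\in K$, which gives (A3).

For fixed $s\in(0,1]$, the input $u_0+s\hat z$ is feasible for $x$ near $x_0$. Thus $\limsup_{x\to x_0}\|u^*(x)\|\le\|u_0\|$. Limit points of $u^*(x)$ are feasible at $x_0$, so they equal $u_0$. The discarded constraints therefore remain inactive, and $u^*(x)$ is a local minimizer of (3). ∎

## 3 Problem Statement

We consider (3) under (A1)–(A3), and in particular the controller (1) under strict compatibility. We aim to (i) find every order at which the solution can move when the state moves along a ray, (ii) find the best point-Hölder order in terms of the numbers of constraints and inputs, and (iii) decide when the solution is point-Lipschitz for all perturbations.

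Section 4 answers the corresponding questions for the multiplier equation $A^T\lambda=w$. Section 5 transfers the answers to the solution and shows that they are sharp.

## 4 Error Bounds for the Multipliers of Second-Order Cone Constraints

In this section we assume (A2) and $\Lambda\ne\emptyset$. Define
$$\operatorname{res}(\lambda)=\|A^T\lambda-w\|,\qquad\Lambda_\varepsilon=\{\lambda\in K:\operatorname{res}(\lambda)\le\varepsilon\}.$$
These sets are compact, because (A2) gives
$$
\|\lambda\|\le C\langle\lambda,A\hat z\rangle\le C\|A^T\lambda\|,\qquad\lambda\in K. \tag{4}
$$
For a vector $d$, let
$$
\sigma(d)=\max_{\lambda\in\Lambda}\langle d,\lambda\rangle,\qquad\varphi_d(\varepsilon)=\max_{\lambda\in\Lambda_\varepsilon}\langle d,\lambda\rangle-\sigma(d).
$$
The function $\varphi_d$ is nonnegative, nondecreasing and semialgebraic. By compactness, it tends to zero with $\varepsilon$. Its Puiseux expansion justifies the next definition.

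**Definition 4.1** *(Multiplier exponent):* If $\varphi_d(\varepsilon)=O(\varepsilon)$, set $\gamma(d)=1$. Otherwise, let $\gamma(d)\in(0,1)$ be the number with $\varphi_d(\varepsilon)\asymp\varepsilon^{\gamma(d)}$.

Semialgebraicity alone says only that $\gamma(d)$ is rational. The next result bounds its denominator. The proof identifies $\gamma(d)$ with an absorption probability of a random walk that has at most $k$ transient states and tosses a fair coin at each one.

**Theorem 4.2** *(Possible values of the multiplier exponent):* For every $d$, there are integers $1\le M\le N\le2^k$ with $\gamma(d)=M/N$.

**Proof.** We may assume $\gamma:=\gamma(d)<1$.

*Step 1: an extremal curve.* Choose a semialgebraic curve $\lambda(t)\in\Lambda_t$ with $\langle d,\lambda(t)\rangle=\sigma(d)+\varphi_d(t)$, and expand it as $\lambda(t)=\sum_et^e\lambda_e$, with $e\in\frac1D\mathbb Z_{\ge0}$. Since $\operatorname{res}(\lambda(t))\le t$ and $\varphi_d(t)\asymp t^\gamma$,
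$$
\begin{aligned}
&A^T\lambda_0=w, && A^T\lambda_e=0\quad(0<e<1),\\
&\langle d,\lambda_0\rangle=\sigma(d), && \langle d,\lambda_e\rangle=0\quad(0<e<\gamma),\qquad\langle d,\lambda_\gamma\rangle>0 .
\end{aligned} \tag{5}
$$

Consider the block of $\lambda(t)$ in one factor of $K$. If it does not vanish identically, its leading coefficient lies in that factor. Suppose the leading coefficient lies on the boundary. Then the factor is a Lorentz cone, and in suitable linear coordinates it is
$$\{(\xi,\eta,\zeta):\ \xi\ge0,\ \eta\ge0,\ \xi\eta\ge\|\zeta\|^2\},$$
with leading coefficient $(1,0,0)$. The function $\eta(t)$ either vanishes identically or has a positive leading coefficient. If $\zeta(t)\not\equiv0$, then $\eta(t)\not\equiv0$, and the orders $e^-,e^+,e^0$ of $\xi,\eta,\zeta$ satisfy
$$
e^-<e^+,\qquad e^-+e^+\le2e^0. \tag{6}
$$
In that case we record the triple $(e^-,e^0,e^+)$. At most $k$ triples are recorded.

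*Step 2: changing the exponents.* Let $E$ be a finite initial segment of $\frac1D\mathbb Z_{\ge0}$ that contains $1$ and the orders of all the nonzero blocks and nonzero coordinates $\xi,\eta,\zeta$ above. Call $\psi:E\to\mathbb R$ *admissible* if it is nondecreasing, $\psi(0)=0$, $\psi(1)=1$, and
$$
\psi(e^-)+\psi(e^+)\le2\psi(e^0)\quad\text{for every recorded triple.} \tag{7}
$$
We claim that every admissible $\psi$ satisfies $\psi(\gamma)\ge\gamma$.

Fix $\nu>0$ and put
$$\psi_\nu(e)=\psi(e)+\nu\sqrt e,\qquad\mu(t)=\sum_{e\in E}t^{\psi_\nu(e)}\lambda_e .$$
The function $\psi_\nu$ is strictly increasing. Hence every nonzero block or coordinate considered in Step 1 has the same leading coefficient in $\mu$ as in $\lambda$, and those that vanish in $\lambda$ vanish in $\mu$. By (6) and strict concavity of the square root, $\psi_\nu$ satisfies (7) strictly. So $\|\zeta\|^2=o(\xi\eta)$ along $\mu$ in each block with a recorded triple. It follows that $\mu(t)\in K$ for small $t$.

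By (5),
$$\operatorname{res}(\mu(t))=O(t^{1+\nu}),\qquad\langle d,\mu(t)\rangle-\sigma(d)\asymp t^{\psi(\gamma)+\nu\sqrt\gamma}.$$
The second quantity is at most $\varphi_d(\operatorname{res}(\mu(t)))=O(t^{\gamma(1+\nu)})$. Therefore $\psi(\gamma)+\nu\sqrt\gamma\ge\gamma(1+\nu)$. Letting $\nu\to0$ proves the claim.

*Step 3: the smallest admissible function.* By (6) and concavity, $e\mapsto\min\{e,1\}$ is admissible. The pointwise infimum $\psi^*$ of all admissible functions is also admissible. Hence $0\le\psi^*\le1$, and Step 2 gives $\psi^*(\gamma)=\gamma$.

Let $s_1<\dots<s_j$ be the values of $\psi^*$ in $(0,1)$. One of them is $\gamma$. For each $i$, some recorded triple satisfies
$$
\psi^*(e^0)=s_i,\qquad\psi^*(e^-)+\psi^*(e^+)=2s_i,\qquad\psi^*(e^-)<s_i<\psi^*(e^+). \tag{8}
$$
Indeed, suppose not, and lower $\psi^*$ by a small constant on the set where it equals $s_i$. Monotonicity, the values at $0$ and $1$, and the strict inequalities in (7) are preserved. An inequality with $\psi^*(e^0)\ne s_i$ can only improve. A tight inequality with $\psi^*(e^0)=s_i$ has all three values equal to $s_i$, so it remains tight. The new function is admissible, which contradicts minimality.

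Different values $s_i$ use different triples, so $j\le k$.

*Step 4: the denominator.* With $s=(s_1,\dots,s_j)$, the equalities in (8) say that $(2I-P)s$ is an integer vector, for a matrix $P$ with entries in $\{0,1\}$. Here $P/2$ is the transition matrix of the walk that jumps from $s_i$ to $\psi^*(e^-)$ or $\psi^*(e^+)$ with equal probability and is killed at $0$ and $1$. From any state, at most $j$ consecutive upward jumps kill the walk. So the spectral radius of $P/2$ is less than one, and
$$
N:=\det(2I-P)=2^j\exp\Big(-\sum_{i\ge1}\tfrac1i\operatorname{tr}\big((P/2)^i\big)\Big)\in(0,2^j].
$$
The number $N$ is an integer. By Cramer's rule, so is $N\gamma$. ∎

Since $\gamma$ takes finitely many values, $\gamma^*:=\min_d\gamma(d)$ is attained. We next show that it controls all directions uniformly, and we decide when it equals one.

Fix $\bar\lambda\in\operatorname{ri}\Lambda$, and let $\bar K$ be the smallest face of $K$ containing it. Then $\Lambda\subseteq\bar K$ and $\bar\lambda\in\operatorname{ri}\bar K$. Let $L$ be the span of $\bar K$, and let $T$ be the tangent cone to $K$ at $\bar\lambda$. Both are products over the factors of $K$:

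| Block of $\bar\lambda$ | Factor of $T$ | Factor of $L$ |
|---|---|---|
| interior point | whole space | whole space |
| boundary point $(\tau,y)\ne0$ | $\{(\tau',y'):y^Ty'\le\tau\tau'\}$ | line through $(\tau,y)$ |
| zero | the factor of $K$ | $\{0\}$ |

In particular, $T$ is closed, $K\subseteq T$ and $T+L=T$. Consider the condition
$$
\ker A^T\cap T\subseteq L. \tag{9}
$$

**Proposition 4.3** *(Uniform error bound and test for linearity):*

1. $\operatorname{dist}(\lambda,\Lambda)\le C\operatorname{res}(\lambda)^{\gamma^*}$ for all $\lambda\in\Lambda_1$.
2. $\gamma^*\ge2^{-\min\{k,m-1\}}$. If $w=0$, then $\gamma^*=1$.
3. If (9) holds, then $\gamma^*=1$. Otherwise, $\gamma^*\le1/2$.

**Proof.** Let $\Pi$ be the orthogonal projection onto $L^\perp$. We first show that
$$
\operatorname{dist}(\lambda,\Lambda)\le C\big(\|\Pi\lambda\|+\operatorname{res}(\lambda)\big),\qquad\lambda\in\Lambda_1. \tag{10}
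$$
By the table and self-duality, $\lambda-\Pi\lambda\in\bar K$. Since $w\in A^TL$, there is $v\in L$ with $\|v\|\le C(\|\Pi\lambda\|+\operatorname{res}(\lambda))$ such that $\mu=\lambda-\Pi\lambda+v$ solves $A^T\mu=w$. Choose $\rho>0$ so that the closed ball of $L$ with center $\bar\lambda$ and radius $\rho$ lies in $\bar K$. Then $\rho v+\|v\|\bar\lambda\in\bar K$, and hence
$$\frac{\rho\mu+\|v\|\bar\lambda}{\rho+\|v\|}\in\Lambda .$$
This point is within $C\|v\|$ of $\mu$, which proves (10). It follows that a bound $\|\Pi\lambda\|\le C\operatorname{res}(\lambda)^\gamma$ on $\Lambda_1$, with $\gamma\le1$, implies $\gamma^*\ge\gamma$.

(1) For $d\in L^\perp$ we have $\sigma(d)=0$, so $\langle d,\lambda\rangle\le\varphi_d(\operatorname{res}(\lambda))$. Apply this to the vectors of an orthonormal basis of $L^\perp$ and to their negatives. We get $\|\Pi\lambda\|\le C\operatorname{res}(\lambda)^{\gamma^*}$, and (10) applies.

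(2) Theorem 4.2 gives $\gamma^*\ge2^{-k}$. If $w=0$, then (4) gives $\gamma^*=1$. For $w\neq0$ we follow Sturm [2000]. If $F$ is a face of $K$ and $\langle s,\cdot\rangle\ge0$ on $F$, then
$$
\operatorname{dist}(\lambda,F\cap s^\perp)^2\le C\|\lambda\|\langle s,\lambda\rangle,\qquad\lambda\in F. \tag{11}
$$
It suffices to check this in each factor. The only nontrivial case is a Lorentz cone with $s$ a positive multiple of $(1,-y_0)$, where $\|y_0\|=1$. There, $\lambda=(\tau,y)$ satisfies $\|y-\tau y_0\|^2\le2\tau(\tau-y_0^Ty)$, as required.

Start with $F_0=K$. If $F_j\ne\bar K$, then $\Lambda$ misses $\operatorname{ri}F_j$, so $w$ is a relative boundary point of the convex cone $A^TF_j$. There is then $z_j\perp w$ such that $\langle Az_j,\cdot\rangle$ is nonnegative and not identically zero on $F_j$ [Rockafellar, 1970, Theorems 6.6 and 11.6]. The face $F_{j+1}=F_j\cap(Az_j)^\perp$ still contains $\Lambda$. The vectors $z_j$ are linearly independent, because $Az_0,\dots,Az_{j-1}$ are orthogonal to $F_j$ and $Az_j$ is not. They all lie in $w^\perp$, so the process reaches $\bar K$ in at most $m-1$ steps.

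For $\lambda\in\Lambda_1$, apply (11) with $s=Az_j$ to the projection of $\lambda$ onto $F_j$. Since $\langle Az_j,\lambda\rangle=z_j^T(A^T\lambda-w)$, we obtain
$$\operatorname{dist}(\lambda,F_{j+1})\le C\big(\operatorname{dist}(\lambda,F_j)+\operatorname{res}(\lambda)\big)^{1/2}.$$
By induction, $\|\Pi\lambda\|\le C\operatorname{res}(\lambda)^{2^{-(m-1)}}$.

(3) Assume (9). We claim that $\|\Pi v\|\le C\|A^Tv\|$ for all $v\in T$. Otherwise there are $v_j\in T$ with $\|\Pi v_j\|=1$ and $A^Tv_j\to0$. The vectors $\Pi v_j$ lie in $T$, and a subsequence converges to a unit vector $v\in T\cap L^\perp$. Since $A^TL$ is closed, $A^Tv=A^Tv'$ for some $v'\in L$. Then $v-v'$ violates (9). Applying the claim to $\lambda-\bar\lambda$ gives $\gamma^*=1$.

If (9) fails, take $v\in\ker A^T\cap T$ with $d:=\Pi v\ne0$. A Lorentz cone has smooth boundary away from its vertex, so the table gives points $\lambda(t)=\bar\lambda+tv+O(t^2)$ in $K$ for small $t>0$. They satisfy
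$$\operatorname{res}(\lambda(t))=O(t^2),\qquad\langle d,\lambda(t)\rangle-\sigma(d)=t\|d\|^2+O(t^2).$$
Hence $\gamma(d)\le1/2$. ∎

**Remark 4.4** *(Relation to classical conditions):* The strict Robinson constraint qualification amounts here to $\ker A^T\cap T=\{0\}$, so it implies (9). Strict complementarity in the Lorentz factors also implies (9). Indeed, if those blocks of $\bar\lambda$ are interior, every $v\in\ker A^T\cap T$ has $\bar\lambda+tv\in\Lambda\subseteq L$ for small $t>0$. Condition (9) itself requires neither a unique multiplier nor strict complementarity. •

## 5 Regularity Analysis of Controllers Satisfying SOCCs

We now show that a multiplier exponent $\gamma$ produces the order $1/(2-\gamma)$ in the solution.

**Theorem 5.1** *(Exact sensitivity of stationary points):* Assume (A1)–(A3), and let $\theta^*=1/(2-\gamma^*)$. There is a neighborhood $\mathcal U$ of $u_0$ with the following properties.

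1. For $x$ near $x_0$, every stationary point $u\in\mathcal U$ of (3) satisfies $\|u-u_0\|\le C\|x-x_0\|^{\theta^*}$.
2. Suppose that $G(x_0+tv,u_0)=-td+O(t^2)$ as $t\downarrow0$, and let $u(t)\in\mathcal U$ be any stationary point at $x_0+tv$. If $\gamma(d)=1$, then $\|u(t)-u_0\|=O(t)$. Otherwise,
$$\|u(t)-u_0\|\asymp t^{1/(2-\gamma(d))}.$$

**Proof.** Let $u$ be stationary at $x$ with multiplier $\lambda$. Put $\Delta=u-u_0$ and $\delta=\|x-x_0\|$. Near $(x_0,u_0)$, the vector $D_uG(x,u)\hat z$ stays in a compact subset of $\operatorname{int}K$. Hence $\|\lambda\|\le C\,\nabla_uJ(x,u)^T\hat z\le C$. By (A1) and stationarity,
$$
\begin{aligned}
G(x,u)&=G(x,u_0)+A\Delta+\tfrac12D_u^2G(x_0,u_0)[\Delta,\Delta]+O(\delta\|\Delta\|)+o(\|\Delta\|^2),\\
A^T\lambda-w&=H(\lambda)\Delta+O(\delta)+o(\|\Delta\|).
\end{aligned} \tag{12}
$$
In particular, $\operatorname{res}(\lambda)\le C(\|\Delta\|+\delta)$.

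For $\mu\in\Lambda_1$, complementarity gives $\langle\mu-\lambda,G(x,u)\rangle\ge0$. Substitute (12), and use
$$\langle\mu-\lambda,D_u^2G(x_0,u_0)[\Delta,\Delta]\rangle=\Delta^T\big(H(\lambda)-H(\mu)\big)\Delta .$$
Since $H$ is affine, we obtain, uniformly in $\mu\in\Lambda_1$,
$$
\Delta^TH\Big(\frac{\lambda+\mu}2\Big)\Delta\le\langle\mu-\lambda,G(x,u_0)\rangle+\operatorname{res}(\mu)\|\Delta\|+O(\delta\|\Delta\|)+o(\|\Delta\|^2). \tag{13}
$$

Suppose that $\|\Delta\|>R\delta$, where $R\ge1$, and let $z=\Delta/\|\Delta\|$. Then $\operatorname{res}(\lambda)\le C\|\Delta\|$ and
$$G(x,u)/\|\Delta\|=Az+O(R^{-1}+\|\Delta\|).$$
Feasibility and complementarity show that $\operatorname{dist}(Az,K)$ and $|w^Tz|$ are $O(R^{-1}+\|\Delta\|)$. For $\mu\in\Lambda$, the distance from $(\lambda+\mu)/2$ to $\Lambda$ is $O(\|\Delta\|^{\gamma^*})$, by Proposition 4.3(1). Choose $R$ large and $\mathcal U$ small. By (A3) and compactness, the left-hand side of (13) is then at least a fixed positive multiple of $\|\Delta\|^2$, and it absorbs both error terms. Thus either $\|\Delta\|\le R\delta$, or
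$$
\operatorname{res}(\lambda)\le C\|\Delta\|\quad\text{and}\quad\|\Delta\|^2\le C\langle\mu-\lambda,G(x,u_0)\rangle\ \text{ for all }\mu\in\Lambda. \tag{14}
$$
In the first case, the upper bounds in the statement hold trivially.

(1) In (14), take the point $\mu\in\Lambda$ nearest to $\lambda$. Proposition 4.3(1) gives $\|\Delta\|^2\le C\delta\|\Delta\|^{\gamma^*}$, as claimed.

(2) Let $\gamma=\gamma(d)$ and $\theta=1/(2-\gamma)$, so that $1+\gamma\theta=2\theta$. In (14), take $\mu\in\Lambda$ with $\langle d,\mu\rangle=\sigma(d)$. Then
$$\|\Delta\|^2\le Ct\,\varphi_d(\operatorname{res}(\lambda))+Ct^2\le Ct\|\Delta\|^\gamma+Ct^2 .$$
So in both cases $\|\Delta\|\le Ct^\theta$, and consequently $\operatorname{res}(\lambda)\le Ct^\theta$.

Now let $\gamma<1$. For $\varepsilon\le1$, apply (13) to a maximizer $\mu$ of $\langle d,\cdot\rangle$ over $\Lambda_\varepsilon$. This gives
$$
t\,\varphi_d(\varepsilon)\le t\,\varphi_d(\operatorname{res}(\lambda))+\varepsilon\|\Delta\|+C(\|\Delta\|^2+t^2)\le\varepsilon\|\Delta\|+C_1t^{2\theta},
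$$
with $C_1$ independent of $\varepsilon$. There is $\kappa>0$ with $\varphi_d(\varepsilon)\ge\kappa\varepsilon^\gamma$ for small $\varepsilon$. Choose $B$ with $\kappa B^\gamma\ge C_1+1$, and set $\varepsilon=Bt^\theta$. For small $t$, we conclude that $\|\Delta\|\ge t^\theta/B$. ∎

For the minimum-norm controller, these results take the following form.

**Theorem 5.2** *(Regularity of the minimum-norm controller):* Let the SOCCs in (1) be strictly compatible at $x_0$, with coefficients that are point-Lipschitz there. Let $k\le p$ of them be singular, and put $\ell=\min\{k,m-1\}$.

1. The controller $u^*$ is point-Hölder at $x_0$ of order $2^\ell/(2^{\ell+1}-1)$.
2. Suppose the coefficients are $\mathcal C^2$ near $x_0$. For each $v\in\mathbb R^n$, either $\|u^*(x_0+tv)-u^*(x_0)\|=O(t)$ as $t\downarrow0$, or there are integers $1\le M<N\le2^k$ with
$$\|u^*(x_0+tv)-u^*(x_0)\|\asymp t^{N/(2N-M)} .$$
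3. If (9) holds, then $u^*$ is point-Lipschitz at $x_0$. If (9) fails, there is a perturbation $(c_i(x_0)+t\dot c_i,\ r_i(x_0)+t\dot r_i)$, with $Q_i$ and $b_i$ fixed, under which the optimizer moves at the exact order $t^{\theta^*}$, and $\theta^*\le2/3$.

**Proof.** By Lemma 2.2, Theorem 5.1 applies to $u^*$. Item (1) follows from Proposition 4.3(2). For (2), take $d=-D_xG(x_0,u_0)v$ and use Theorem 4.2. The first assertion of (3) follows from Proposition 4.3(3). For the second, choose $d$ with $\gamma(d)=\gamma^*\le1/2$. The constraint $G(x_0,u)-td\in K$ corresponds to a perturbation of the stated form, and Theorem 5.1(2) applies with $t$ as the parameter. ∎

**Corollary 5.3** *(Uncertainty models with point-Lipschitz controllers):* Under the hypotheses of Theorem 5.2, $u^*$ is point-Lipschitz at $x_0$ in each of these cases:

1. All constraints have the worst-case form (2).
2. All constraints come from GP models whose predictive variances are positive at $(x_0,u^*(x_0))$.

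**Proof.** In case (2), $k=0$. In case (1), if $u_0=0$, then $w=0$ and $\gamma^*=1$. If $u_0\ne0$, each function $b_iu+c_i-a_i\|u\|$ is concave and smooth near $u_0$. We may then write every active constraint as a scalar inequality. The proof of Lemma 2.2 is unchanged, and Theorem 5.1 applies with $k=0$. ∎

**Remark 5.4** *(Comparison with the earlier statement):* The proof of [Mestres and Cortés, 2023, Proposition 5.4] squares the SOCCs and uses the Mangasarian–Fromovitz condition for the squared program. At a singular constraint, the squared inequality is active and has zero gradient, so that condition fails. The second part of their proposition, on local Lipschitzness under linear independence, excludes singular constraints and is not contradicted here. •

It remains to show that all the orders in Theorem 5.2 occur. A finite set $S\subset(0,1)$ is *mediated* if each $s\in S$ is the midpoint of two points $s^-<s^+$ of $S\cup\{0,1\}$. We fix such a pair for each $s$ and call its members the *parents* of $s$. The next lemma is known [Morenko et al., 2013; Wang, 2024]. We include its short proof.

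**Lemma 5.5** *(Small mediated sets):* If $1\le M<N\le2^p$, then $M/N$ belongs to a mediated set with at most $p$ elements.

**Proof.** Start with the multiset of $N-M$ zeros, $M$ ones and $2^p-N$ copies of $M/N$. It has mean $M/N$ and at most three distinct values. Since its size is even, either zero or two values have odd multiplicity. If two do, let $j$ be the smaller of their multiplicities, and replace $j$ copies of each by $2j$ copies of their midpoint. There are still at most three distinct values, and all multiplicities are now even. Halve them and repeat.

The mean never changes, so after $p$ rounds only $M/N$ remains. The initial multiset was not constant, so the last midpoint created is $M/N$. The midpoints created therefore form the required set. ∎

**Proposition 5.6** *(Every order is attained):* Let $1\le M<N\le2^p$. There is a program (1) with at most $p$ SOCCs, at most $p+2$ inputs and coefficients affine in a scalar state $x$, strictly compatible for all $x$, such that
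$$\|u^*(x)-u^*(0)\|\asymp x^{N/(2N-M)}\quad\text{as }x\downarrow0 .$$
If $M/N=2^{-\ell}$, then $\ell$ SOCCs and $\ell+1$ inputs suffice.

**Proof.** Let $\gamma=M/N$ and $\theta=1/(2-\gamma)$, and take $S\ni\gamma$ from Lemma 5.5. Introduce a variable $z_s$ for each $s\in S\cup\{0,1\}$. If $\gamma$ is not a parent, omit $z_\gamma$ and read it as zero. Set $\tilde z_\gamma=z_\gamma+x$, and $\tilde z_s=z_s$ for $s\ne\gamma$. The input is the vector $z$ with $1$ added to the coordinate $z_0$. Up to a constant, the cost is then $z_0+\frac12\|z\|^2$. Impose
$$
\big\|(z_{s^-}-z_{s^+},\ 2\tilde z_s)\big\|\le z_{s^-}+z_{s^+},\qquad s\in S. \tag{15}
$$
This is equivalent to $z_{s^-}\ge0$, $z_{s^+}\ge0$ and $\tilde z_s^2\le z_{s^-}z_{s^+}$. Since $(s^-)^2+(s^+)^2>2s^2$, the point $z_s=R\exp(s^2)$ is strictly feasible for any given $x$ when $R$ is large. Both $0$ and $1$ are parents, so $z_0,z_1\ge0$ at every feasible point. Hence the optimizer at $x=0$ is $z=0$.

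Let $0<x\le1$. We claim that every feasible point satisfies
$$
x\le z_0^{1-\gamma}z_1^\gamma. \tag{16}
$$
Take $Z_0>z_0$ and $Z_1>z_1$, and put $\rho_s=|\tilde z_s|/(Z_0^{1-s}Z_1^s)$. Every parent $s$ has $0\le z_s\le\tilde z_s$, so $\rho_s^2\le\rho_{s^-}\rho_{s^+}$ for $s\in S$. Suppose $\max_s\rho_s>1$. The largest maximizer $s$ then lies in $S$, and $s^+$ is also a maximizer, a contradiction. Thus $\rho_\gamma\le1$. Since $\tilde z_\gamma\ge x$, letting $Z_0\downarrow z_0$ and $Z_1\downarrow z_1$ proves (16).

Put $\tau=x^\theta$, so that $x=\tau^{2-\gamma}$. For a large $R$ independent of $x$, the point $z_s=R\exp(s^2)\tau^{2-s}$ is feasible and has cost at most $C\tau^2$. The optimizer therefore satisfies $z_0\le C\tau^2$ and $\|z\|\le C\tau$. Substituting the first bound in (16) gives $z_1\ge\tau/C$. Hence
$$
z_1\asymp\|z\|\asymp x^\theta. \tag{17}
$$
For $\gamma=2^{-\ell}$, use $S=\{2^{-1},\dots,2^{-\ell}\}$, with $s^-=0$ and $s^+=2s$. Then $\gamma$ is not a parent, so there are $\ell+1$ variables. ∎

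Adding unused inputs, inactive constraints or zero rows does not affect these examples. So the order in Theorem 5.2(1), with $\ell=\min\{p,m-1\}$, is optimal among programs with $p$ SOCCs and $m$ inputs. The list in Theorem 5.2(2), with $k=p$, is exact when $m\ge p+2$.

**Remark 5.7** *(Restoring point-Lipschitzness):* Replace each left-hand side in (1) by $(\|Q_iu+r_i\|^2+\nu^2)^{1/2}$, which puts a floor under the predictive variance. For small $\nu>0$, the new constraints imply the old ones and remain strictly compatible at $x_0$. None of them is singular, so the new controller is point-Lipschitz there. Theorem 5.2(1), with $\nu$ as the parameter, shows that the input at $x_0$ changes by $O(\nu^{2^\ell/(2^{\ell+1}-1)})$. •

## 6 Example

Here we realize the order $4/7$ with one stability and one safety constraint, and examine the closed loop. Let $n=m=3$, $V(x)=W(x)=\frac12\|x\|^2$, $h(x)=1+x_2$ and $\alpha(h)=h$. On the half-space $\{x_1>0\}$, the functions $(V,h,x_3)$ are coordinates. The relations
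$$
\dot V=-V-(u_1+u_3-1),\qquad\dot h=-h+(u_1+u_2-1),\qquad\dot x_3=u_3
$$
therefore define a smooth control-affine system there. We take it as both the true and the nominal model.

Describe the errors in $\dot V$ and $\dot h$ by zero-mean GPs, namely the inner products of the feature vectors $(u_1-u_3-1,\,2u_2)$ and $(u_1-u_2-1,\,2x_3)$ with isotropic Gaussian vectors. Scale these vectors to cancel the confidence factor. The stability and safety SOCCs become
$$
\begin{aligned}
\|(u_1-u_3-1,\ 2u_2)\|&\le u_1+u_3-1,\\
\|(u_1-u_2-1,\ 2x_3)\|&\le u_1+u_2-1 .
\end{aligned}
$$

*Regularity of the controller:* These constraints are (15) with $S=\{1/4,1/2\}$, $\gamma=1/4$ and $u=(1+z_0,z_{1/2},z_1)$. They are strictly compatible everywhere. The controller is continuous and depends only on $|x_3|$. By (17),
$$u_3^*(x)\asymp|x_3|^{4/7}.$$
On the plane $x_3=0$, an error of size $\delta$ in the measurement of $x_3$ thus changes the input at the order $\delta^{4/7}$.

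*Closed-loop solutions:* The equation $\dot x_3=u_3^*$ is scalar and autonomous, and $1/u_3^*$ is integrable near $x_3=0$. Every solution that starts near $(1,0,0)$ with $x_3<0$ reaches the plane in time $O(|x_3(0)|^{3/7})$. It can then stay on the plane or leave it into $x_3>0$. So the closed loop has multiple solutions from an open set of initial conditions, although the CLF and CBF inequalities hold along all of them.

## 7 Conclusions

We have determined the optimal point-Hölder order of the minimum-norm controller for strictly compatible SOCCs. For $\mathcal C^2$ coefficients, we have also found the finite list of its possible non-Lipschitz orders along rays. A single condition on the multipliers decides whether the controller is point-Lipschitz under all perturbations. The conclusions hold for stationary points of nonlinear second-order cone programs under (A1)–(A3). Open questions include the exact list of orders when there are fewer than $p+2$ inputs, and its counterpart for linear matrix inequalities of a given size.
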